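\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Polar}{Polar}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Fan}{\mathcal{F}_m}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Recovering Sparse Eigenspaces from One Block Product\\ and Nearly Linear Work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

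\begin{abstract}
Truncated orthogonal iterations are cheap, but their guarantees require a good starting subspace. We give a block iteration that requires none and tolerates worst-case perturbations. Let $A=\bar A+E$ be a symmetric $p\times p$ matrix, where $0\preceq\bar A\preceq I$ has a gap $\Delta$ after its $m$th eigenvalue and its $m$ leading eigenvectors are $k$-sparse, with arbitrary supports. Suppose that $\|Ex\|\le\eps/(2k^{1/4})$ for all $k$-sparse unit vectors $x$, where $\eps\le\Delta/13$. With high probability, the algorithm returns a sparse approximation of the leading spectral projector with relative nuclear-norm error $O(\sqrt{\eps/\Delta})$. It multiplies $A$ by one random block with $\tO(k^2/\eps^2)$ columns and performs $\tO(p(k/\eps)^{10})$ further operations. Neither count depends on $m$ or on $\|E\|_2$. After one pass over the entries of $A$, the same work bound holds whenever $E$ is the sum of a spectrally small and an entrywise small matrix. For that class of perturbations, and eigenvectors that are sparse in the $\ell_1$ sense, the resulting $\sin\Theta$ error is optimal up to a constant. The main tool is a fast approximate polar factor for matrices with few nonzeros per row, whose cost does not depend on the condition number.
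\end{abstract}

\section{Introduction}
Sparse principal component analysis (sparse PCA) and the search for localized modes lead to the following problem. An unknown positive semidefinite matrix $\bar A\in\R^{p\times p}$ has a leading $m$-dimensional eigenspace with an orthonormal basis $P$ whose columns are $k$-sparse, exactly or approximately. Different columns may have different supports. We observe
\begin{equation}
A=\bar A+E
\end{equation}
and wish to recover the span of $P$. The perturbation may be far larger than $\bar A$ in spectral norm, so the leading eigenvectors of $A$ may be useless. What makes recovery possible is that $E$ is small on sparse vectors.

Liu and Aravkin~\cite{LA} study this problem with no random model for $E$. They measure the perturbation by
\begin{equation}\label{eq:rho}
\rho(E,k)=\max\{\|Ex\|:\ \|x\|=1,\ \|x\|_0\le k\}
\end{equation}
and by a block version of this quantity. Their Truncated Orthogonal Iteration (TOrth) repeats a multiplication, a truncation and an orthogonalization. It extends the truncated power method~\cite{YZ} and is related to iterative thresholding~\cite{Ma}. Their analysis gives a one-step inequality whose error term blows up when the current subspace is far from the target, and they list initialization and probabilistic truncation among the open problems. The underlying question is whether the subspace can be found from no initial information, under worst-case perturbations, at a cost that is still nearly linear in $p$.

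Convex relaxations need no starting point. The standard ones are the semidefinite program of d'Aspremont et al.~\cite{dA} for $m=1$ and the Fantope program of Vu et al.~\cite{VCLR} for general $m$. The solvers in those papers diagonalize a dense $p\times p$ matrix at each step, and their iteration bounds grow with $p$. Using the relaxation only to initialize a truncated iteration~\cite{WLL} still requires such steps.

Two recent papers reduce the cost for a single vector. Kumar et al.~\cite{KSTZ} restart the truncated power method from every coordinate vector, using fresh independent samples at each step. They find one vector of the leading subspace in time $p^2\operatorname{poly}(k,\log p)$, and they exhibit an obstruction to finding the others by deflation. Iakovidis and Pensia~\cite{IP} show that restarting can fail on worst-case inputs. By searching neighborhoods in the graph of large entries, they compute a one-component certificate in time $O(p^2+pk^{O(\log k)})$. To our knowledge, no global method for worst-case perturbations with the tolerance proved below was known to run in time $O(p^2)+p\operatorname{poly}(k,\log p)$, even for $m=1$.

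\medskip
{\bf Contributions.} We normalize $0\preceq\bar A\preceq I$ and write $\Delta=\lambda_m(\bar A)-\lambda_{m+1}(\bar A)$. Suppose that $E$ is the sum of a matrix of spectral norm at most $\alpha\le\Delta/2$ and a matrix with entries at most $\eps/k$ in magnitude, where $\eps\le\Delta/13$. We give a randomized iteration that reads $A$ once and then approximates $PP^T$ in $\tO(p(k/\eps)^{10})$ operations, for every $m$, with no initialization and no deflation (Theorem~\ref{thm:main}). One further eigendecomposition, of order at most $m\lceil k/\eps\rceil$, gives a matrix $Q$ with orthonormal columns and
\[
\|\sin\Theta(P,Q)\|_F^2\le Cm\Big(\frac{\alpha^2}{\Delta^2}+\frac{\eps}{\Delta}\Big)
\]
(Theorem~\ref{thm:Q}). The bound only needs the columns of $P$ to have $\ell_1$ norm at most $\sqrt k$, and on that class it is optimal up to the constant (Proposition~\ref{prop:lower}). We also show that the hypothesis on $E$ holds with $\alpha=\eps$ whenever $2k^{1/4}\rho(E,k)\le\eps$. In that case the only access to $A$ is a product with one block of $\tO(k^2/\eps^2)$ vectors, which can be far fewer than $m$ (Corollary~\ref{cor:rho}).

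The accuracy comes from the Fantope relaxation, and the new point is the cost. The exponent $10$ is large, so the result is a complexity bound. We make no claim about practical speed.

\medskip
\textbf{Notation:} We write $\Sym^p$ for the real symmetric $p\times p$ matrices and $\ip XY=\Tr(X^TY)$. The spectral, Frobenius and nuclear norms are $\|X\|_2$, $\|X\|_F$ and $\|X\|_*$. The norms $\|X\|_1=\sum_{i,j}|X_{ij}|$ and $\|X\|_\infty=\max_{i,j}|X_{ij}|$ are entrywise. A symmetric matrix is \emph{$d$-sparse} if each row has at most $d$ nonzeros. Scalar functions act on symmetric matrices through their eigenvalues, and $x_+=\max\{x,0\}$. The symbol $\tO$ hides powers of $\log(p/\delta)$, where $\delta=\eps/k$. We count operations on real numbers, including elementary functions, and charge $O(N^3)$ for a symmetric eigendecomposition of order $N$.

\section{Methodology}\label{sec:method}
We iterate on a sparse $p\times p$ approximation $Y$ of the projector $PP^T$. The convex hull of the rank-$m$ orthogonal projectors is the Fantope
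\[
\Fan=\{X\in\Sym^p:\ 0\preceq X\preceq I,\ \Tr X=m\}.
\]
We do not project onto $\Fan$, because that would destroy sparsity. We use instead the convex penalty
\begin{equation}\label{eq:Phi}
\Phi(Y)=\|Y\|_*+\|Y-I\|_*-p+|\Tr Y-m|,
\end{equation}
which vanishes exactly on $\Fan$. A subgradient of the nuclear norm is the polar factor, that is, the orthogonalization $UV^T$ obtained from a singular value decomposition. This suggests the following loop.
\begin{enumerate}
\item Truncate the accumulated residual, and weight the surviving entries exponentially to get $Y$.
\item Orthogonalize $Y$ and $Y-I$ implicitly, without forming the dense polar factors.
\item Truncate the polar factors by finding their large entries with a random sketch.
\item Add the difference between the data and the resulting subgradient to the residual.
\end{enumerate}
The first step combines exponentiated gradient updates~\cite{KW} with the thresholding of regularized dual averaging~\cite{Xiao}. Playing such a rule against approximate best responses is a standard way to solve a game~\cite{FS}.

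\begin{algorithm}[H]
\caption{Truncated Polar Iteration}\label{alg:main}
\begin{algorithmic}
\STATE Input: a sparse matrix $\hat A\in\Sym^p$, a rank $m$, and numbers $\eta\ge0$, $\delta>0$
\STATE Parameters: $\tau=\eta+8\delta$, \ $h=\delta/200$, \ $\gamma=1/(2p^2)$, \ $T=\lceil200\,\delta^{-2}\log(1+2p^2)\rceil$
\STATE Set $Z_0=0$.
\FOR{$t=1,\dots,T$}
\STATE Set $(Y_t)_{ij}=\gamma\sgn(z)\big[\exp\big(h(|z|-(t-1)\tau)_+\big)-1\big]$, where $z=(Z_{t-1})_{ij}$.
\STATE Define $M_t=3\big[\Polar(Y_t,0)+\Polar(Y_t,1)+\sgn(\Tr Y_t-m)I\big]$, without forming it.
\STATE Compute a sparse $\hat M_t\in\Sym^p$ with $\|\hat M_t-M_t\|_\infty\le\delta$ (Lemmas~\ref{lem:apply} and~\ref{lem:sketch}).
\STATE Set $Z_t=Z_{t-1}+\hat A-\hat M_t$.
\ENDFOR
\STATE Output: $Y=\frac1T\sum_{t=1}^TY_t$
\end{algorithmic}
\end{algorithm}

The exponential weights make the number of iterations logarithmic in $p$. They also create the main difficulty. The entries of $Y_t$ that matter can differ in size by a power of $p$, so the usual polynomial approximation of its polar factor would need a degree that is a power of $p$. Algorithm~\ref{alg:polar} avoids this by inserting the entries of $Y$ from the smallest to the largest, and correcting the approximate polar factor after each dyadic scale. It uses the functions
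\begin{equation}\label{eq:cs}
c(x)=\frac1{\sqrt{1+x^2}},\qquad s(x)=\frac{x|x|}{1+x^2},\qquad\text{which satisfy}\quad c(x)^2+|s(x)|=1 .
\end{equation}

\begin{algorithm}[H]
\caption{$\Polar(Y,\theta)$: an approximate polar factor of $Y-\theta I$}\label{alg:polar}
\begin{algorithmic}
\STATE Input: $Y\in\Sym^p$, a shift $\theta\ge0$, and $\delta\in(0,1)$. If $Y=0$, return $-I$.
\STATE Set $J=\lceil\log_2(4p^2/\delta)\rceil$. For $0\le j\le J$, set $b_j=2^{j-J}\|Y\|_\infty$ and $\sigma_j=\delta b_j/16$.
\STATE Let $Y^{(j)}$ be $Y$ with all entries of magnitude greater than $b_j$ set to zero.
\STATE Set $H_j=Y^{(j)}-\theta I$ and $S_0=-I$.
\FOR{$j=1,\dots,J$}
\STATE $S_j=c(H_j/\sigma_j)\,S_{j-1}\,c(H_j/\sigma_j)+s(H_j/\sigma_j)$
\ENDFOR
\STATE Output: $S_J$, represented by this recursion
\end{algorithmic}
\end{algorithm}

\textbf{Complexity Analysis.} We will show that every $Y_t$ is $O(\delta^{-2})$-sparse. An approximation of $M_t$ can then be applied to a vector in $\tO(p\delta^{-6})$ operations, and $\tO(\delta^{-2})$ such products reveal its large entries. There are $\tO(\delta^{-2})$ iterations, so the total is $\tO(p\delta^{-10})$. The rank $m$ enters only through the sign of $\Tr Y_t-m$.

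\section{Analysis}\label{sec:analysis}
\subsection{Preliminaries}
For $P,Q\in\R^{p\times m}$ with orthonormal columns, the canonical angles satisfy $\|\sin\Theta(P,Q)\|_F^2=\frac12\|PP^T-QQ^T\|_F^2$. We work under the following deterministic hypotheses.

\begin{assumption}\label{ass}
Let $1\le m<p$ and $k\ge1$ be integers, and let $A=\bar A+E$ with $\bar A,E\in\Sym^p$.
\begin{enumerate}
\item[(a)] $0\preceq\bar A\preceq I$ and $\Delta=\lambda_m(\bar A)-\lambda_{m+1}(\bar A)>0$.
\item[(b)] The leading $m$-dimensional eigenspace of $\bar A$ has an orthonormal basis $P=[p_1,\dots,p_m]$ with $\|p_i\|_1\le\sqrt k$ for all $i$.
\item[(c)] $E=E_0+U$ for some $E_0,U\in\Sym^p$ with $\|E_0\|_2\le\alpha$ and $\|U\|_\infty\le\eps/k$, where $0\le\alpha\le\Delta/2$ and $0<\eps\le\Delta/13$.
\end{enumerate}
We write $\Pi=PP^T$ and $\kappa=\alpha^2/\Delta^2+\eps/\Delta$, so that $\eps\le\kappa\le1$.
\end{assumption}

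Part (b) holds if every $p_i$ is $k$-sparse, and it implies $\|\Pi\|_1\le mk$. The splitting in (c) is not known to the algorithm. Section~\ref{sec:relations} derives it from a bound on $\rho(E,k)$.

We need two facts about the Fantope. The second is essentially the curvature lemma of~\cite{VCLR}.

\begin{lemma}\label{lem:fantope}
\begin{enumerate}
\item[(i)] For every $Y\in\Sym^p$ there is $X\in\Fan$ with $\|Y-X\|_*\le\Phi(Y)$.
\item[(ii)] Under Assumption~\ref{ass}, let $X\in\Fan$ and $\omega=m-\ip X\Pi$. Then
\[
\ip{\bar A}{\Pi-X}\ge\Delta\omega,\qquad\|X-\Pi\|_F^2\le2\omega,\qquad\|X-\Pi\|_*\le2\sqrt{2m\omega}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $e$ be the sum of the distances from the eigenvalues of $Y$ to $[0,1]$. Then $\Phi(Y)=2e+|\Tr Y-m|$. Clipping the eigenvalues to $[0,1]$ moves $Y$ by $e$ in nuclear norm and leaves a trace within $e+|\Tr Y-m|$ of $m$. We correct the trace by moving eigenvalues inside $[0,1]$, all in the same direction.

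(ii) Let $x_i\in[0,1]$ be the diagonal entries of $X$ in an ordered eigenbasis of $\bar A$. Then $\sum_{i\le m}(1-x_i)=\sum_{i>m}x_i=\omega$, which gives the first inequality. The second follows from $\|X\|_F^2\le\Tr X=m$. Finally, $X-\Pi$ has trace zero and at most $m$ negative eigenvalues, so $\|X-\Pi\|_*\le2\sqrt m\,\|X-\Pi\|_F$.
\end{proof}

\subsection{Convergence Analysis}
The main result is the following.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. There is a randomized algorithm that, given $m$, $k$, $\eps$ and access to $A$, has the following properties with probability at least $1-1/p$.
\begin{enumerate}
\item[(i)] It returns an $\tO((k/\eps)^4)$-sparse matrix $Y\in\Sym^p$ with
\begin{equation}\label{eq:main}
\|Y-PP^T\|_*\le40\,m\sqrt\kappa .
\end{equation}
Moreover, there is $X\in\Fan$ with
\begin{equation}\label{eq:main2}
\|Y-X\|_*\le21\,m\kappa,\qquad m-\ip X{PP^T}\le42\,m\kappa .
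\end{equation}
\item[(ii)] It accesses $A$ once, in either of two ways. It can read the nonzero entries of $A$. Alternatively, given $R\ge1+\rho(E,1)$, it can multiply $A$ by one random block with $\tO(R^2k^2/\eps^2)$ columns and process the result in $\tO(pR^2k^2/\eps^2)$ operations.
\item[(iii)] The rest of the computation takes $\tO(p(k/\eps)^{10})$ operations.
\end{enumerate}
\end{theorem}

\begin{remark}
The probability refers only to the sketches drawn by the algorithm. The perturbation may be chosen with full knowledge of $\bar A$, and $\|E\|_2$ may be as large as $p\eps/k$. Since $\|PP^T\|_*=m$, the bound~\eqref{eq:main} is a relative error that does not depend on $m$.
\end{remark}

The proof uses four lemmas. Lemma~\ref{lem:polar} bounds the error of the orthogonalization step and Lemma~\ref{lem:apply} bounds its cost. Lemma~\ref{lem:sketch} extracts large entries, and Lemma~\ref{lem:regret} measures the progress made by the truncation step.

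\begin{lemma}\label{lem:polar}
For all $Y\in\Sym^p$, $\theta\ge0$ and $\delta\in(0,1)$, the matrix $S=\Polar(Y,\theta)$ is symmetric and satisfies
\[
\|S\|_2\le1,\qquad\ip{Y-\theta I}{S}\ge\|Y-\theta I\|_*-\delta\|Y\|_1 .
\]
\end{lemma}

\begin{proof}
The case $Y=0$ is immediate, so let $Y\ne0$. If $-I\preceq S_{j-1}\preceq I$, then $\pm S_j\preceq(c^2+|s|)(H_j/\sigma_j)=I$ by~\eqref{eq:cs}. Hence every $S_j$ is a symmetric contraction.

For $H\in\Sym^p$ with orthonormal eigenpairs $(x_i,u_i)$ and a symmetric contraction $S$, define the defect
\begin{equation}\label{eq:defect}
D(H,S)=\|H\|_*-\ip HS=\sum_i|x_i|\,\big(1-\sgn(x_i)\,u_i^TSu_i\big).
\end{equation}
Every term of the sum is nonnegative, and
\begin{equation}\label{eq:lip}
|D(H,S)-D(H',S)|\le2\|H-H'\|_* .
\end{equation}
Since $H_J=Y-\theta I$, we must show that $D(H_J,S_J)\le\delta\|Y\|_1$.

Let $f_j(x)=x\,c(x/\sigma_j)^2$. For a unit eigenvector $u$ of $H_j$ with eigenvalue $x\ne0$, the recursion and~\eqref{eq:cs} give
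\[
1-\sgn(x)\,u^TS_ju=c(x/\sigma_j)^2\big(1-\sgn(x)\,u^TS_{j-1}u\big).
\]
Therefore
\begin{equation}\label{eq:step1}
D(H_j,S_j)=D(f_j(H_j),S_{j-1}).
\end{equation}
The function $f_j$ preserves signs and satisfies $|f_j(x)|\le|x|$. Comparing the sums in~\eqref{eq:defect} term by term gives
\begin{equation}\label{eq:step2}
D(f_j(H_{j-1}),S_{j-1})\le D(H_{j-1},S_{j-1}).
\end{equation}

It remains to compare $f_j(H_j)$ with $f_j(H_{j-1})$. Let $n_j$ be the number of entries of $Y$ with magnitude in $(b_j/2,b_j]$. Then $H_j-H_{j-1}$ has rank at most $n_j$, and $\sum_jn_jb_j\le2\|Y\|_1$. We have
\[
f_j(x)=\frac{\sigma_j^2}2\Big(\frac1{x-\mathrm i\sigma_j}+\frac1{x+\mathrm i\sigma_j}\Big).
\]
For either sign, the matrix $(H_j\pm\mathrm i\sigma_jI)^{-1}-(H_{j-1}\pm\mathrm i\sigma_jI)^{-1}$ has spectral norm at most $2/\sigma_j$. By the resolvent identity, it has rank at most $n_j$. Hence
\begin{equation}\label{eq:step3}
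\|f_j(H_j)-f_j(H_{j-1})\|_*\le2\sigma_jn_j .
\end{equation}
Thus a new entry of size about $b_j$ is charged only at the much smaller scale $\sigma_j$.

Combining~\eqref{eq:lip}--\eqref{eq:step3} gives $D(H_j,S_j)\le D(H_{j-1},S_{j-1})+4\sigma_jn_j$. At the start, $D(-\theta I,-I)=0$, so~\eqref{eq:lip} gives
\[
D(H_0,S_0)\le2\|Y^{(0)}\|_*\le2p^2b_0\le\tfrac\delta2\|Y\|_1 .
\]
Summing over $j$, we obtain $D(H_J,S_J)\le\frac\delta2\|Y\|_1+\frac\delta4\sum_jn_jb_j\le\delta\|Y\|_1$.
\end{proof}

\begin{lemma}\label{lem:apply}
Let $Y$ be $d$-sparse with $d\ge1$. There is $\tilde S\in\Sym^p$ with $\|\tilde S-\Polar(Y,\theta)\|_2\le\delta/12$ that can be applied to a vector in $\tO(pd^2\delta^{-2})$ operations.
\end{lemma}

\begin{proof}
Assume $Y\neq0$. Since $\|Y^{(j)}\|_2\le db_j$, the matrices $c(H_j/\sigma_j)$ and $s(H_j/\sigma_j)$ are obtained by applying the functions
\[
x\mapsto c\big((db_jx-\theta)/\sigma_j\big),\qquad x\mapsto s\big((db_jx-\theta)/\sigma_j\big),\qquad x\in[-1,1],
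\]
to $Y^{(j)}/(db_j)$. The derivatives $c'$ and $s'$ have finite total variation on $\R$, and $db_j/\sigma_j=16d/\delta$. So both displayed functions have a derivative of total variation $V=O(d/\delta)$. For such a function, the Chebyshev interpolant of degree $n\ge2$ has uniform error at most $4V/(\pi(n-1))$ \cite[Theorem 7.2]{Tre}. A degree $n=O(dJ\delta^{-2})$ therefore gives error at most $\zeta=\delta/(100J)$. The coefficients are computed by a fast Fourier transform.

Define $\tilde S_j$ by the recursion of Algorithm~\ref{alg:polar}, with these polynomials in place of the functions. The errors $e_j=\|\tilde S_j-S_j\|_2$ satisfy $e_0=0$ and $e_j\le(1+\zeta)^2e_{j-1}+4\zeta$. Hence $e_J\le4J\zeta e^{2J\zeta}\le\delta/12$.

A product with $\tilde S_j$ requires three polynomial evaluations, each costing $O(npd)$, and only one product with $\tilde S_{j-1}$. The costs of the levels therefore add, and the total is $O(Jnpd)$.
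\end{proof}

The next lemma is the standard CountSketch guarantee~\cite{CCF}, with indices decoded bit by bit. Pagh~\cite{Pagh} uses such sketches to find the large entries of a matrix product. A proof is included in the Appendix.

\begin{lemma}\label{lem:sketch}
Let $M\in\Sym^p$ have columns of norm at most $R$, and let $0<\delta\le R$ and $0<\beta<1$. There is a random matrix $\Omega$, drawn independently of $M$, with $w=O(R^2\delta^{-2}\log^2p\,\log(p/\beta))$ columns and the following property. From $M\Omega$, in $O(pw\log(p/\beta))$ operations, one can compute $\hat M\in\Sym^p$ that with probability at least $1-\beta$ is $16R^2\delta^{-2}$-sparse and satisfies $\|\hat M-M\|_\infty\le\delta$.
\end{lemma}

The truncation step acts on each entry separately, so its analysis is scalar.

\begin{lemma}\label{lem:regret}
Use the parameters of Algorithm~\ref{alg:main}, and assume $\tau\le1$. Let $g_1,\dots,g_T\in[-13,13]$, let $z_t=g_1+\dots+g_t$, and let
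\[
y_t=\gamma\sgn(z_{t-1})\big[\exp\big(h(|z_{t-1}|-(t-1)\tau)_+\big)-1\big].
\]
Then for every $x\in[-1,1]$,
\[
\frac1T\sum_{t=1}^T\big[g_t(y_t-x)-(\tau-\delta)|y_t|\big]\ge-(\tau+\delta)|x|-2\delta\gamma .
\]
\end{lemma}

\begin{proof}
Let $\psi(u)=\frac\gamma h(e^{hu_+}-1-hu_+)$. This function is nonnegative and convex, with $\psi'(u)=\gamma(e^{hu_+}-1)$. Since $e^{14h}\le2$, we have $\psi''\le2h(\psi'(u)+\gamma)$ almost everywhere on $[u-14,u+14]$. As $14^2h\le\delta$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\psi(u+v)\le\psi(u)+v\psi'(u)+\delta(\psi'(u)+\gamma)\qquad\text{for }|v|\le14 .
\end{equation}

Put $u_t^\pm=\pm z_t-t\tau$ and $\Psi_t=\psi(u_t^+)+\psi(u_t^-)$, so that $\Psi_0=0$. At most one of $u_{t-1}^+$ and $u_{t-1}^-$ is positive. Hence
\[
y_t=\psi'(u_{t-1}^+)-\psi'(u_{t-1}^-),\qquad|y_t|=\psi'(u_{t-1}^+)+\psi'(u_{t-1}^-).
\]
Applying~\eqref{eq:taylor} with $v=\pm g_t-\tau$ and summing over $t$ gives
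\[
\Psi_T\le\sum_{t=1}^T\big[g_ty_t-(\tau-\delta)|y_t|\big]+2T\delta\gamma .
\]

The function $u\mapsto|x|u-\psi(u)$ attains its maximum at $u^*=h^{-1}\log(1+|x|/\gamma)$, and $u^*\le T\delta$ by the choice of $T$. So $\psi(u)\ge|x|u-T\delta|x|$ for all $u$. Taking $u=u_T^+$ if $x\ge0$ and $u=u_T^-$ otherwise, we get $\Psi_T\ge xz_T-T(\tau+\delta)|x|$. The two bounds on $\Psi_T$ give the claim.
\end{proof}

Together the lemmas give a guarantee that makes no assumption on the spectrum of the input.

\begin{proposition}\label{prop:oracle}
Let $\eta\ge0$ and $\delta>0$ satisfy $\eta+8\delta\le1$. Let $\hat A\in\Sym^p$ be $4\delta^{-2}$-sparse with $\|\hat A\|_\infty\le3$. With probability at least $1-1/(2p)$, Algorithm~\ref{alg:main} takes $\tO(p\delta^{-10})$ operations, and its output $Y$ is $\tO(\delta^{-4})$-sparse and satisfies
\begin{equation}\label{eq:oracle}
\ip{\hat A}Y-\eta\|Y\|_1-3\Phi(Y)\ \ge\ \ip{\hat A}X-(\eta+11\delta)\|X\|_1\qquad\text{for all }X\in\Fan .
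\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:polar}, $\|M_t\|_2\le9$. Replacing its two polar factors by the approximations of Lemma~\ref{lem:apply} gives $\tilde M_t$ with $\|\tilde M_t-M_t\|_2\le\delta/2$. We obtain $\hat M_t$ by applying Lemma~\ref{lem:sketch} to $\tilde M_t$, with a fresh sketch, accuracy $\delta/2$, $R=10$ and $\beta=1/(2pT)$. With probability at least $1-1/(2p)$, every $\hat M_t$ is $O(\delta^{-2})$-sparse and satisfies $\|\hat M_t-M_t\|_\infty\le\delta$. We work on this event.

\emph{Cost.} We have $Y_1=0$. Suppose that $t\ge1$, $(Y_{t+1})_{ij}\ne0$ and $\hat A_{ij}=0$. Then $|(Z_t)_{ij}|>8t\delta$, so the $(i,j)$ entry of $\frac1t\sum_{r\le t}M_r$ exceeds $7\delta$ in magnitude. The rows of that matrix have norm at most $9$, so this happens at most $2\delta^{-2}$ times in each row. Hence every $Y_t$ is $6\delta^{-2}$-sparse, and their average is $\tO(\delta^{-4})$-sparse.

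By Lemma~\ref{lem:apply}, a product with $\tilde M_t$ costs $\tO(p\delta^{-6})$. Each iteration uses $\tO(\delta^{-2})$ such products, and this dominates the cost of maintaining the $\tO(\delta^{-4})$-sparse matrix $Z_t$. Since $T=\tO(\delta^{-2})$, the total is $\tO(p\delta^{-10})$.

\emph{Accuracy.} Fix $X\in\Fan$, and consider the affine function
\[
\ell_t(W)=\ip{\Polar(Y_t,0)}W+\ip{\Polar(Y_t,1)}{W-I}-p+\sgn(\Tr Y_t-m)(\Tr W-m).
\]
By Lemma~\ref{lem:polar}, $\ell_t(X)\le\Phi(X)=0$ and $\ell_t(Y_t)\ge\Phi(Y_t)-2\delta\|Y_t\|_1$. Since $\ip{M_t}{Y_t-X}=3(\ell_t(Y_t)-\ell_t(X))$, it follows that
\begin{equation}\label{eq:response}
\ip{\hat M_t}{Y_t-X}\ge3\Phi(Y_t)-7\delta\|Y_t\|_1-\delta\|X\|_1 .
\end{equation}

The entries of $\hat A-\hat M_t$ lie in $[-13,13]$, and those of $X$ lie in $[-1,1]$. We sum Lemma~\ref{lem:regret} over all $p^2$ entries and use $2\delta\gamma p^2=\delta\le\delta\|X\|_1$. This gives
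\[
\frac1T\sum_{t=1}^T\Big[\ip{\hat A-\hat M_t}{Y_t-X}-(\tau-\delta)\|Y_t\|_1\Big]\ge-(\tau+2\delta)\|X\|_1 .
\]
Inserting~\eqref{eq:response} and $\tau=\eta+8\delta$, we obtain
\[
\frac1T\sum_{t=1}^T\Big[\ip{\hat A}{Y_t}-\eta\|Y_t\|_1-3\Phi(Y_t)\Big]\ge\ip{\hat A}X-(\eta+11\delta)\|X\|_1 .
\]
The bracket is concave in $Y_t$, so~\eqref{eq:oracle} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta=\eps/k\le1/13$ and $B=\bar A+E_0$. Then $\|B\|_2\le2$ and $\|A-B\|_\infty\le\delta$.

The algorithm first obtains $\tilde A\in\Sym^p$ with $\|\tilde A-A\|_\infty\le\delta$. If it reads the entries, it takes $\tilde A=A$. Otherwise it applies Lemma~\ref{lem:sketch} with $\beta=1/(2p)$, which is possible because the columns of $A$ have norm at most $1+\rho(E,1)\le R$.

Let $\hat A$ keep the entries of $\tilde A$ whose magnitude exceeds $3\delta$. Then $\|\hat A-B\|_\infty\le5\delta$ and $\|\hat A\|_\infty\le3$. A retained entry has $|B_{ij}|>\delta$, so $\hat A$ is $4\delta^{-2}$-sparse. Run Algorithm~\ref{alg:main} with $\eta=5\delta$. Proposition~\ref{prop:oracle} gives the claims on cost and sparsity.

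Apply~\eqref{eq:oracle} with $\Pi$ in place of $X$. Since $\|\Pi\|_1\le mk$,
\[
\ip BY-3\Phi(Y)\ge\ip{\hat A}Y-5\delta\|Y\|_1-3\Phi(Y)\ge\ip{\hat A}\Pi-16\delta\|\Pi\|_1\ge\ip B\Pi-21m\eps .
\]
Now let $X\in\Fan$ be given by Lemma~\ref{lem:fantope}(i). Then $\ip BY\le\ip BX+2\Phi(Y)$, and so
\[
\ip B{\Pi-X}+\Phi(Y)\le21m\eps .
\]
With $\omega=m-\ip X\Pi$, Lemma~\ref{lem:fantope}(ii) gives
\[
\ip B{\Pi-X}\ge\Delta\omega-2\alpha\sqrt{2m\omega}\ge\frac{\Delta\omega}2-\frac{4m\alpha^2}\Delta .
\]
Therefore $\Delta\omega/2+\Phi(Y)\le21\Delta m\kappa$. As $\Delta\le1$, this proves~\eqref{eq:main2}. Finally,
\[
\|Y-\Pi\|_*\le21m\kappa+2\sqrt{84}\,m\sqrt\kappa\le40m\sqrt\kappa .\qedhere
\]
\end{proof}

\section{Orthonormal Output with a Strict Sparsity Constraint}\label{sec:strict}
The matrix $Y$ is only close to a projector. A post-processing step gives an exactly orthonormal basis with few nonzero rows.

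Call an integer $N\in[m,p]$ \emph{admissible} if, for some set $F_0$ of $N$ rows, the rows of $P$ outside $F_0$ have total squared norm at most $m\eps$. The entries of $p_i$ other than its $n$ largest have squared norm at most $\|p_i\|_1^2/n\le k/n$. Hence $N=\min\{p,m\lceil k/\eps\rceil\}$ is always admissible. If the $p_i$ are $k$-sparse, so is $N=\min\{p,mk\}$.

\begin{theorem}\label{thm:Q}
Let Assumption~\ref{ass} hold, let $Y$ satisfy~\eqref{eq:main2} for some $X\in\Fan$, and let $N$ be admissible. Let $F$ index the $N$ largest diagonal entries of $Y$. Let $Q\in\R^{p\times m}$ consist of $m$ leading orthonormal eigenvectors of the principal submatrix $Y_{FF}$, padded with zeros. Then, for an absolute constant $C$,
\[
\|\sin\Theta(P,Q)\|_F^2\le Cm\Big(\frac{\alpha^2}{\Delta^2}+\frac\eps\Delta\Big).
\]
Computing $Q$ takes $O(N^3)$ operations beyond one pass over $Y$.
\end{theorem}

\begin{proof}
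Let $\omega=m-\ip X\Pi$ and $\phi=\|Y-X\|_*$. Both are $O(m\kappa)$. Define vectors $a,b,y\in\R^p$ by $a_i=\sqrt{\Pi_{ii}}$, $b_i=\sqrt{X_{ii}}$ and $y_i=\sqrt{(Y_{ii})_+}$.

The entries of $a$ and $b$ are the column norms of $\Pi$ and $X^{1/2}$. Since $X^{1/2}\succeq X$,
\[
\|a-b\|^2\le\|\Pi-X^{1/2}\|_F^2=2m-2\ip{X^{1/2}}\Pi\le2\omega .
\]
Also $\|b-y\|^2\le\sum_i|X_{ii}-Y_{ii}|\le\phi$. The choice of $F$ gives $\|y_{F^c}\|\le\|y_{F_0^c}\|$, and hence
\[
\|a_{F^c}\|\le\|a_{F_0^c}\|+2\|a-y\|=O(\sqrt{m\kappa}).
\]
We regard principal submatrices as $p\times p$ matrices by padding with zeros. Then $\|\Pi-\Pi_{FF}\|_F^2\le2\|a_{F^c}\|^2=O(m\kappa)$.

Let $W$ be $Y_{FF}$ with its eigenvalues clipped to $[0,1]$, and let $u_i$ be orthonormal eigenvectors of $Y_{FF}$. Since $u_i^TX_{FF}u_i\in[0,1]$,
\[
\|W-Y_{FF}\|_*\le\sum_i|u_i^T(Y_{FF}-X_{FF})u_i|\le\phi .
\]
As $\|W-X_{FF}\|_2\le1$, we get $\|W-X_{FF}\|_F^2\le\|W-X_{FF}\|_*\le2\phi$. Together with $\|X_{FF}-\Pi_{FF}\|_F^2\le2\omega$, this gives $\|W-\Pi\|_F^2=O(m\kappa)$. Finally, $QQ^T$ is a nearest rank-$m$ orthogonal projector to $W$ in Frobenius norm, so $\|QQ^T-\Pi\|_F\le2\|W-\Pi\|_F$.
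\end{proof}

No algorithm, whatever its cost, has a smaller worst-case error on this class by more than a constant factor.

\begin{proposition}\label{prop:lower}
Let $k\ge4$, $0<\Delta\le1$, $0\le\alpha\le\Delta/2$, $0<\eps\le\Delta/13$ and $p\ge3mk\Delta/\eps$. There are two instances of Assumption~\ref{ass} with the same matrix $A$ whose leading subspaces satisfy $\|\sin\Theta(P_+,P_-)\|_F^2\ge m\kappa/9$. Consequently, every output $Q$ has squared error at least $m\kappa/36$ on one of them.
\end{proposition}

\begin{proof}
By taking direct sums and padding with zeros, it suffices to construct an example with $m=1$ in dimension at most $3k\Delta/\eps$. Let $u,w$ be unit vectors with disjoint supports, and let $0\le t\le1/2$. Put
\[
v_\pm=\sqrt{1-t}\,u\pm\sqrt t\,w,\qquad\bar A_\pm=\Delta v_\pm v_\pm^T,\qquad A=\tfrac12(\bar A_++\bar A_-).
\]
Then $E_\pm=\mp\Delta\sqrt{t(1-t)}\,(uw^T+wu^T)$, and $\sin^2\angle(v_+,v_-)=4t(1-t)\ge2t$.

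First take coordinate vectors $u,w$ and $t=\alpha^2/(2\Delta^2)$. Then $\|v_\pm\|_1\le\sqrt2$, $\|E_\pm\|_2\le\alpha$ and $2t=\alpha^2/\Delta^2$.

Next let $r=\lfloor k/4\rfloor$, $n=\lceil8\Delta/\eps\rceil$ and $t=1/n$. Take $u$ constant on $r$ coordinates and $w$ constant on $nr$ others. Then $\|v_\pm\|_1\le2\sqrt r\le\sqrt k$, $\|E_\pm\|_\infty\le\Delta/(nr)\le\eps/k$ and $2t\ge2\eps/(9\Delta)$.

One of the two choices has $2t\ge\kappa/9$. The last claim follows from the triangle inequality.
\end{proof}

\section{Relations to Existing Algorithms}\label{sec:relations}
The analysis of TOrth is stated in terms of the one-sided norm~\eqref{eq:rho}. The analysis of the truncated power method~\cite{YZ} uses the smaller two-sided norm $\rho_2(E,k)=\max_{|F|\le k}\|E_{FF}\|_2$. Either one yields the splitting in Assumption~\ref{ass}(c), and the one-sided norm does so with a smaller power of $k$.

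\begin{lemma}\label{lem:split}
Let $E\in\Sym^p$ and $r=\min\{2k^{1/4}\rho(E,k),\ 2k^{1/2}\rho_2(E,k+1)\}$. Then $E=E_0+U$ for some $E_0,U\in\Sym^p$ with $\|E_0\|_2\le r$ and $\|U\|_\infty\le r/k$.
\end{lemma}

\begin{proof}
The set of all such sums is compact and convex, with support function $r\nu(X)$, where $\nu(X)=\|X\|_*+\|X\|_1/k$. So it suffices to prove $\ip EX\le r\nu(X)$ for every $X\in\Sym^p$. We may assume $E\ne0$.

Let $w_j$ be the $j$th diagonal entry of the matrix $|X|=(X^2)^{1/2}$, and order the coordinates so that $w_1\le\dots\le w_p$. Then $\sum_jw_j=\|X\|_*$ and $|X_{ij}|\le\sqrt{w_iw_j}$. Write
\[
X=\sum_j(x_je_j^T+e_jx_j^T),\qquad x_j=(X_{1j},\dots,X_{j-1,j},\tfrac12X_{jj},0,\dots,0)^T,
\]
so that $\|x_j\|_\infty\le w_j$. Sort the entries of $x_j$ by decreasing magnitude and cut them into consecutive groups of at most $k$. The Euclidean norms of the groups sum to at most $\sqrt k\,w_j+\|x_j\|_1/\sqrt k$. Therefore
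\begin{equation}\label{eq:atoms}
X=\sum_l\mu_l(a_lb_l^T+b_la_l^T),\qquad\mu_l\ge0,\qquad\sum_l\mu_l\le\sqrt k\,\nu(X),
\end{equation}
where each $a_l$ is a $k$-sparse unit vector and each $b_l$ is a coordinate vector. Since $|a_l^TEb_l|\le\rho_2(E,k+1)$, we get $\ip EX\le2k^{1/2}\rho_2(E,k+1)\nu(X)$.

Now let $\rho=\rho(E,k)$ and $\xi=k^{1/4}\rho$. Let $E_1$ be $E$ with its eigenvalues clipped to $[-\xi,\xi]$, and let $E_2=E-E_1$. The scalar inequality $(|x|-\xi)_+\le x^2/(4\xi)$ gives $|E_2|\preceq E^2/(4\xi)$. By Cauchy--Schwarz,
\[
|a_l^TE_2b_l|\le\big(a_l^T|E_2|a_l\big)^{1/2}\big(b_l^T|E_2|b_l\big)^{1/2}\le\frac{\rho^2}{4\xi}.
\]
Using~\eqref{eq:atoms}, we conclude that
\[
\ip EX\le\xi\|X\|_*+\frac{\sqrt k\,\rho^2}{2\xi}\,\nu(X)\le2k^{1/4}\rho\,\nu(X).\qedhere
\]
\end{proof}

This gives a global recovery theorem in the setting of~\cite{LA}.

\begin{corollary}\label{cor:rho}
Let Assumption~\ref{ass}(a) and (b) hold, and let $E\in\Sym^p$ satisfy
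\[
2k^{1/4}\rho(E,k)\le\eps\le\Delta/13 .
\]
One product of $A$ with a random block of $\tO(k^2/\eps^2)$ columns, followed by $\tO(p(k/\eps)^{10})$ operations, gives with probability at least $1-1/p$ a sparse matrix $Y$ with $\|Y-PP^T\|_*\le Cm\sqrt{\eps/\Delta}$. The post-processing of Theorem~\ref{thm:Q} then gives an orthonormal $Q$ with $\|\sin\Theta(P,Q)\|_F^2\le Cm\eps/\Delta$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:split}, Assumption~\ref{ass}(c) holds with $\alpha=\eps$, so $\kappa\le2\eps/\Delta$. Since $\rho(E,1)\le1$, Theorem~\ref{thm:main} applies with $R=2$.
\end{proof}

\begin{remark}
The strategy recommended in~\cite{LA} starts without truncation and lowers the cardinality after each stage has converged. It can fail under the hypotheses of Corollary~\ref{cor:rho}. Take $m=k=1$, $\bar A=e_1e_1^T$ and $E=2uu^T$, where the unit vector $u$ is constant on the coordinates $2,\dots,p$ and vanishes on the first. Then $\rho(E,1)=2/\sqrt{p-1}$. From a generic start, the untruncated iteration converges to $\pm u$. The first truncation then removes the first coordinate, and it remains zero at every later step.
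\end{remark}

For sparse PCA, we obtain the whole subspace in the general covariance model of~\cite{KSTZ}, without sample splitting and without assuming a common support.

\begin{corollary}\label{cor:pca}
Let Assumption~\ref{ass}(a) and (b) hold. Let $A$ be the sample covariance of $n$ independent, centered, $1$-sub-Gaussian vectors with covariance $\bar A$. There is an absolute constant $C$ such that the following holds. If $\eps\le\Delta/13$ and $n\ge Ck^2\eps^{-2}\log p$, then with probability at least $1-2/p$ the algorithm returns $Q$ with
\[
\frac1m\|\sin\Theta(P,Q)\|_F^2\le\frac{C\eps}\Delta .
\]
Its cost is $O(np^2)+\tO(p(k/\eps)^{10})+O(N^3)$, with $N$ as in Theorem~\ref{thm:Q}.
\end{corollary}

\begin{proof}
Bernstein's inequality and a union bound give $\|E\|_\infty\le\eps/k$ with probability at least $1-1/p$. Apply Theorems~\ref{thm:main} and~\ref{thm:Q} with $E_0=0$.
\end{proof}

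For fixed $\eps$ and a dense input, Theorem~\ref{thm:main} takes time $O(p^2)+\tO(pk^{10})$. This is $O(p^2)$ for all $k\le p^{1/11}$ and all $m$. The one-component algorithm of~\cite{IP} takes time $O(p^2)$ for $k\le\exp(O(\sqrt{\log p}))$. The two outputs differ, however. Theirs is a sparse vector or an exactly feasible point of the semidefinite program, whereas our $Y$ is only close to the Fantope in nuclear norm. This is enough for recovery, but it does not solve their certification problem as they state it.

\section{Conclusions}
Under Assumption~\ref{ass}, the projector onto a sparse leading eigenspace of any dimension can be approximated without an initial guess. After one access to the matrix, the work is nearly linear in $p$ and polynomial in $k/\eps$. The iteration stays sparse because its orthogonalized matrices are never formed. Lemmas~\ref{lem:polar} and~\ref{lem:apply} make this possible even when the iterate is badly scaled.

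Several questions remain. The exponent $10$ has not been optimized. The basis in Theorem~\ref{thm:Q} has few nonzero rows, but its individual columns need not be $k$-sparse. Finally, we do not know the smallest power of $k$ that can replace $k^{1/4}$ in Corollary~\ref{cor:rho} for a polynomial-time algorithm.

\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Label the coordinates by strings of $L=\lceil\log_2p\rceil$ bits, and let $b=\lceil160(L+1)R^2\delta^{-2}\rceil$. One repetition assigns to each coordinate an independent uniform bucket in $\{1,\dots,b\}$ and an independent uniform sign. For a vector $x$, it records $L+1$ sums for each bucket. The first is the signed sum of the entries of $x$ in the bucket. The others are, for each bit, the same sum over those coordinates whose bit equals one. These linear measurements, for $r=O(\log(p/\beta))$ independent repetitions, are the columns of $\Omega$. Since $M$ is symmetric, $M\Omega$ contains the measurements of every column of $M$.

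Fix a column $x$ and a coordinate $i$. The contribution of the other coordinates to any one sum of the bucket of $i$ has second moment at most $R^2/b$. Call a repetition good for $(x,i)$ if all $L+1$ of these contributions are at most $\delta/4$ in magnitude. By Chebyshev's inequality, a repetition is good with probability at least $9/10$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ more than half of the repetitions are good for each of the $p^2$ pairs $(x,i)$. We work on this event.

For each bucket of each repetition, form a candidate index whose bits record which of the $L$ bit sums exceed $\delta/2$ in magnitude. If $|x_i|>\delta$, every good repetition produces the candidate $i$. For each candidate $i$, estimate $x_i$ by the median, over repetitions, of the first sum of its bucket multiplied by its sign. The error is at most $\delta/4$. Keep the estimates that exceed $\delta/2$ in magnitude, and set all other entries to zero. Every entry is then correct to within $\delta$, and every retained entry has $|x_i|>\delta/4$. The cost is $O(w+br^2)$ per column.

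Define $\hat M$ by using these estimates on and above the diagonal and reflecting them. Each nonzero $\hat M_{ij}$ has $|M_{ij}|>\delta/4$, so each row contains at most $16R^2\delta^{-2}$ of them.
\end{proof}

\end{document}
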